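# Data Envelopment Analysis as Regression Without Sign Constraints: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuosmanen and Johnson (2010) showed that variable-returns data envelopment analysis (DEA) is concave least-squares regression with a sign constraint on the residuals. We replace that constraint by a linear charge $C$ on positive residuals and allow general convex losses. For every data set, the DEA fit is optimal if and only if $C$ reaches a threshold computed from the DEA intensity weights. We then consider $n$ independent firms with $m$ inputs on a polytope, a smooth, strongly concave frontier with positive marginal products, and a regular density that is positive on the frontier. In this model the threshold is asymptotic to $\Gamma n^{2/(m+2)}(\log n)^{m/(m+2)}$, with an explicit constant $\Gamma$. Concave quantile regression at level $\tau$ therefore equals DEA until $n(1-\tau)$ reaches order $(n/\log n)^{m/(m+2)}$, whereas the known guarantee is $n(1-\tau)<1$. In the same model, all but a vanishing share of the DEA scores are reproduced exactly if and only if $C/n^{2/(m+2)}\to\infty$.

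*Subject classifications:* frontier estimation; shape-constrained regression; exact penalties; random convex hulls.

## 1. Introduction

Data envelopment analysis (Charnes et al. 1978, Banker et al. 1984) evaluates each firm against the smallest convex, freely disposable technology that contains the data. Kuosmanen and Johnson (2010, Theorem 3.1) gave this construction a regression interpretation. If a monotone concave function is fitted by least squares and no residual may be positive, the residuals are the DEA efficiency estimates. The interpretation has since been carried over to nonconvex technologies (Keshvari and Kuosmanen 2013), and the regression framework to several outputs (Kuosmanen and Johnson 2017).

The sign constraint amounts to an infinite price on any observation above the fitted frontier. A related literature uses a finite price. Stochastic DEA (Banker 2021, circulated in 1988; Banker et al. 1991) minimizes asymmetrically weighted absolute residuals and contains DEA as an extreme case. Wang et al. (2014) studied this estimator as concave quantile regression. At level $\tau$ it has at most $n(1-\tau)$ positive residuals (see also Dai et al. 2023), so it equals DEA when $n(1-\tau)<1$. This is the best explicit condition known to us.

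This paper determines how large the price has to be. For arbitrary data we give a necessary and sufficient condition, which implies the theorem of Kuosmanen and Johnson. We also bound, from both sides, the weighted number of scores that change when the condition fails. Our main result is the first-order asymptotics of the critical price, including its constant, for samples from a smooth, strongly concave frontier over a polytope. For such samples, the condition $n(1-\tau)<1$ is too strict by a factor of order $(n/\log n)^{m/(m+2)}$. A second, smaller threshold governs exact agreement for almost all firms.

Several earlier ideas enter the argument. A linear penalty is exact once it exceeds the Lagrange multipliers (Han and Mangasarian 1979), and our finite-sample condition comes from identifying those multipliers. For squared loss they are proportional to the peer index of Torgersen et al. (1996). The asymptotic problem is related to extremes of random tessellations (Chenavier 2014) and to the largest facet of a random polytope (Leroux et al. 2025), although our quantity involves all the facets around a vertex. Near the boundary we use symmetric regions of Macbeath type, as in Bárány and Larman (1988).

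Section 2 sets out the models. Section 3 treats arbitrary data, and §4 treats random samples. Two illustrations follow in §5, and §6 concludes. All proofs are in the appendix.

## 2. Models of Production

### 2.1. Classification

We observe inputs $x_i\in\mathbb R^m$ and outputs $y_i\in\mathbb R$ for $i=1,\dots,n$. A vector $z$ of fitted values has residuals $y_i-z_i$. Table 1 classifies concave regressions by their treatment of small positive residuals.

**Table 1.** When does concave regression reproduce DEA?

| Positive residuals | Examples | Relation to DEA |
|---|---|---|
| Prohibited | Sign-constrained least squares | Equal (Kuosmanen and Johnson 2010) |
| Charged at rate $C>0$ | Quantile regression; least squares with a linear charge | DEA is optimal if and only if $C\ge C^*$ (§3) |
| No first-order charge | Least squares; expectile regression | DEA is optimal only if all firms are efficient (§3) |

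### 2.2. Concave Regression and DEA

Let $\mathcal B\subseteq\mathbb R^m$ be a nonempty polyhedron of permitted slopes. The standard monotone model has $\mathcal B=\mathbb R^m_+$. The Afriat inequalities define the feasible fits:

$$\mathcal F=\{z\in\mathbb R^n:\ \exists\,\beta_1,\dots,\beta_n\in\mathcal B\text{ with } z_j\le z_i+\beta_i'(x_j-x_i)\ \ \forall i,j\}.$$

For $v\in\mathbb R^n$ define

$$g_v(x)=\inf\{\alpha+\beta'x:\ \beta\in\mathcal B,\ \alpha+\beta'x_j\ge v_j\ \forall j\},\qquad D_i(v)=g_v(x_i).$$

The variable-returns DEA frontier is $g_y$. Its fitted values are $d=D(y)$, and its efficiency estimates are $y_i-d_i$. With $\sigma(e)=\inf_{\beta\in\mathcal B}\beta'e$, linear programming duality gives

$$D_i(v)=\max\Big\{\lambda'v+\sigma\Big(x_i-\sum_j\lambda_jx_j\Big):\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.\tag{1}$$

When $\mathcal B=\mathbb R^m_+$, the $\sigma$ term imposes the usual constraint $\sum_j\lambda_jx_j\le x_i$.

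Let $\Lambda_i(v)$ be the polytope of maximizers in (1). Let $\Lambda=\prod_i\Lambda_i(y)$ be the set of optimal intensity matrices $(\lambda_{ih})$. Firm $h$ is a *peer* of firm $i$ if $\lambda_{ih}>0$ for some $\lambda\in\Lambda$.

General $\mathcal B$ also covers several outputs. Given a nonzero direction $e\ge0$ in $\mathbb R^{m+1}$, write the netput vector of firm $i$ as $y_ie-Ex_i$, where $[e,E]$ is invertible. Take $\mathcal B=\{E'\pi:\pi\ge0,\ \pi'e=1\}$. Then $d_i-y_i$ is the multiplier form of the variable-returns directional distance.

## 3. DEA as Regression Without Sign Constraints

Throughout, $\rho:\mathbb R\to[0,\infty)$ is convex with left derivative $\psi$. We assume $\rho(0)=\psi(0)=0$ and $\rho(t)>0$ for $t>0$. Consider

$$\min_{z\in\mathcal F}J_C(z),\qquad J_C(z)=\sum_i\rho(z_i-y_i)+C\sum_i(y_i-z_i)_+ .\tag{2}$$

Every finite nonnegative convex loss that vanishes at zero and is positive on negative residuals has this form for some $C\ge0$. Least squares with a linear charge has $\rho(t)=t^2$. Quantile regression has $\rho(t)=t_+$ and $C=\tau/(1-\tau)$.

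Give firm $i$ the weight $w_i=\psi(d_i-y_i)$, and let it distribute this weight among its peers. The *load* of firm $h$ and the *critical charge* are

$$L_h(\lambda)=\sum_iw_i\lambda_{ih},\qquad C^*=\min_{\lambda\in\Lambda}\max_hL_h(\lambda).\tag{3}$$

**Theorem 3.1.** *For any data and any $C>0$, the DEA fit $d$ solves (2) if and only if $C\ge C^*$. If $C>C^*$, it is the only solution.*

The charge vanishes on $\{z\ge y\}$, and this set contains $d$. Taking $\rho(t)=t^2$ and $C>C^*$ therefore recovers the equivalence of Kuosmanen and Johnson (2010). The threshold is the value of a linear program. When the intensity weights are unique, it can be read directly from the DEA output.

**Corollary to Theorem 3.1.** *(i) The DEA fit solves concave quantile regression at level $\tau\in(0,1)$ if and only if $\tau\ge\tau^*=C^*/(1+C^*)$, where (3) is computed with $w_i=\mathbf 1\{d_i>y_i\}$. It is the only solution if $\tau>\tau^*$.*

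*(ii) If some firm has $d_i>y_i$, then $d$ does not solve (2) with $C=0$. In particular, no expectile regression then reproduces DEA.*

For quantile regression, $C^*$ is at most the number of inefficient firms, so $\tau^*\le1-1/n$. In the standard model, equality holds if one firm uses no more of any input than the others and produces strictly more. The known condition is thus the worst case of (3).

Below the threshold, some scores change. Write $W(I)=\sum_{i\in I}w_i$ for a set $I$ of firms. Let $N_h(G)$ be the total weight of the firms in $G$ that have $h$ as a peer.

**Theorem 3.2.** *For any data and any $C>0$, let $z$ solve (2), and put $A=\{i:z_i\ne d_i\}$. Then $z\le d$, and for every set $G$ of firms,*

$$\min_{\lambda\in\Lambda}\sum_h(L_h(\lambda)-C)_+\ \le\ W(A)\ \le\ 2W(G^c)+\sum_h(2N_h(G)-C)_+ .\tag{4}$$

## 4. The Critical Charge in Random Samples

We now let $y_i=f(x_i)-u_i$, keeping $m$, $\mathcal B$ and $\rho$ fixed.

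**Assumption 1.** The input domain $X$ is a compact convex polytope with nonempty interior. The function $f$ is twice continuously differentiable near $X$. On $X$, the matrix $H=-\nabla^2f$ is positive definite and $\nabla f$ lies in the interior of $\mathcal B$.

**Assumption 2.** The pairs $(x_i,u_i)$ are independent with a common density $p$ on $X\times[0,\infty)$. This density is continuous in $x$ for each $u$ and jointly continuous at each $(x,0)$, with $q(x)=p(x,0)>0$. Moreover, $p(x,u)\le\bar p(u)$, where $\int_0^\infty(1+\psi(u))^{m+1}\bar p(u)\,du<\infty$.

In the standard model, the gradient condition says that marginal products are positive. Inefficiency may depend on the inputs. Let $\kappa_m$ be the volume of the unit ball in $\mathbb R^m$, and put

$$a(x)=\int_0^\infty\psi(u)p(x,u)\,du,\qquad
\Gamma=\max_{x\in X}\ a(x)\left[\frac{2^m\kappa_m^2}{(m+1)^2\,q(x)^m\det H(x)}\right]^{1/(m+2)}.$$

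**Theorem 4.1.** *Under Assumptions 1 and 2,*

$$\frac{C^*}{n^{2/(m+2)}(\log n)^{m/(m+2)}}\longrightarrow\Gamma\quad\text{in probability}.$$

The constant has a geometric explanation. A firm receives a large load when the DEA frontier around it is a wide cone, which requires an empty region between the cone and $f$. For a given load, this region is asymptotically smallest when the apex lies on the true frontier and the base is a ball in the metric $H$. The constant records the widest such cone that the sample is likely to contain.

For quantile regression, $a$ is the marginal density of the inputs.

**Corollary to Theorem 4.1.** *Under Assumptions 1 and 2 with $\rho(t)=t_+$,*

$$n(1-\tau^*)=\frac{1+o_P(1)}{\Gamma}\left(\frac{n}{\log n}\right)^{m/(m+2)}.$$

Thus a quantile frontier that nominally leaves polynomially many firms above it can leave none. In linear quantile regression, the extreme regime is the one in which $n(1-\tau)$ stays bounded (Chernozhukov 2005). Under a concavity constraint, exact envelopment persists much further.

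The logarithm is needed only to reproduce every score. Let $\pi_n$ be the share of firms with $z_i=d_i$, where $z$ solves (2) with a deterministic charge $C_n>0$.

**Theorem 4.2.** *Under Assumptions 1 and 2, the following hold for any choice of solutions.*

*(i) If $C_n/n^{2/(m+2)}\to\infty$, then $\pi_n\to1$ in probability.*

*(ii) If $C_n/n^{2/(m+2)}$ is bounded, then $P(\pi_n\le1-c)\to1$ for some $c>0$.*

*(iii) If $C_n/n^{2/(m+2)}\to0$, then $\pi_n\to0$ in probability.*

Applying (ii) along subsequences shows that the condition in (i) is also necessary.

## 5. Illustrations

### 5.1. Five Firms

Take $\mathcal B=\mathbb R_+$, $x=(1,2,3,4,5)$ and $y=(1,2,5,4,7)$, so that $d=(1,3,5,6,7)$. Firms 2 and 4 each place intensity $1/2$ on their two neighbors.

Under squared loss, firms 1, 3 and 5 have loads 1, 3 and 2, so $C^*=3$. Indeed, lowering the middle vertex by a small amount $s$ changes the objective by $(C-3)s+\frac32s^2$. Under quantile loss, the loads are $1/2$, $1$ and $1/2$. Hence $\tau^*=0.5$, whereas the general guarantee requires $\tau>0.8$.

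### 5.2. A Logarithmic Frontier

Let $f(x)=3+\ln x$ with inputs uniform on $[1,10]$, as in the illustration of Kuosmanen and Johnson (2010). Let inefficiency be independent of the input and half-normal with scale parameter $0.7$. Its density at zero is $p_0=\sqrt{2/\pi}/0.7$. For quantile loss,

$$\Gamma=\left(\frac{200}{81p_0}\right)^{1/3}\approx1.29.$$

The maximum defining $\Gamma$ occurs at $x=10$, where the frontier is least curved.

## 6. Conclusions

The sign constraint in the regression interpretation of DEA can be replaced by a finite charge, and the peer loads determine exactly which charges suffice. This holds for all data. Under Assumptions 1 and 2, we have also found the asymptotic critical charge and the smaller order that governs agreement for almost all firms.

The asymptotic results do not cover singular Hessians, such as those of constant-returns frontiers, or input domains other than polytopes. They also do not quantify the accuracy of the approximation in small samples.

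## Appendix. Proofs

### A.1. Arbitrary Data

**Lemma A.1.** *The vector $D(v)$ is the least element of $\mathcal F$ that dominates $v$. The set $\mathcal F$ is closed under coordinatewise minima and addition of constants. For $C>0$, problem (2) has a solution, and every solution satisfies $z=D(\min(y,z))\le d$.*

*Proof.* An optimal hyperplane for $D_i(v)$ is feasible for every $D_j(v)$. This gives the Afriat inequalities for $D(v)$, and clearly $D(v)\ge v$. If $z\in\mathcal F$ and $z\ge v$, the Afriat hyperplane of $z$ at $i$ is feasible for $D_i(v)$, so $D_i(v)\le z_i$. For the minimum of two fits, use at each firm the slope of the smaller fit. Adding a constant changes no inequality.

The set $\mathcal F=\{z:D(z)=z\}$ is closed and $J_C$ is coercive, so a solution $z$ exists. Put $\tilde z=D(\min(y,z))$. Then $\min(y,z)\le\tilde z\le z$. If $\tilde z_i\ne z_i$, then $y_i\le\tilde z_i<z_i$, and the $i$th term of $J_C$ is strictly smaller at $\tilde z$. Hence $z=\tilde z\le D(y)$. ∎

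By (1), $\Lambda_i(v)$ is the subdifferential of the finite convex function $D_i$. Thus, as $t\downarrow0$,

$$D_i(v-tb)=D_i(v)-t\min_{\lambda\in\Lambda_i(v)}\lambda'b+o(t).\tag{5}$$

Also, for any $z\in\mathcal F$ and $\lambda\in\Lambda$, with $s=(y-z)_+$,

$$z_i\ge D_i(y-s)\ge d_i-\sum_h\lambda_{ih}s_h.\tag{6}$$

**Lemma A.2.** *In the setting of Theorem 3.2, some $\lambda\in\Lambda$ satisfies $\sum_{i\notin A}w_i\lambda_{ih}\le C$ for all $h$.*

*Proof.* Put $s=(y-z)_+$, $v=y-s$ and $S=\{h:s_h>0\}\subseteq A$. Then $z=D(v)$. For $i\notin A$ and $\lambda\in\Lambda_i(v)$, formula (1) gives $d_i=z_i\le d_i-\lambda's$. Hence $\lambda$ vanishes on $S$ and belongs to $\Lambda_i(y)$.

Let $b\ge0$ vanish on $S$. The feasible fit $D(v-tb)$ lies between $v-tb$ and $z$, so it agrees with $z$ on $S$. Outside $S$ it incurs a charge of at most $Ct\sum_hb_h$, and there $\psi(z_i-y_i)\ge0$. Optimality of $z$ and (5) imply

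$$\sum_{i\notin A}w_i\min_{\lambda\in\Lambda_i(v)}\lambda'b\le C\sum_hb_h.$$

The left side does not depend on the coordinates of $b$ in $S$, so the inequality holds for all $b\ge0$. The minimax theorem, with $b$ in the unit simplex, supplies the required rows for $i\notin A$. Choose the remaining rows arbitrarily in $\Lambda_i(y)$. ∎

**Proof of Theorem 3.1 and its corollary.** Let $\lambda$ attain (3). Convexity of $\rho$ and (6) give, for every $z\in\mathcal F$,

$$J_C(z)-J_C(d)\ge\sum_iw_i(z_i-d_i)+C\sum_hs_h\ge(C-C^*)\sum_hs_h.$$

Thus $d$ is optimal if $C\ge C^*$. If $C>C^*$, every solution has $s=0$ and equals $d$ by Lemma A.1. Conversely, if $d$ is optimal, Lemma A.2 with $A=\varnothing$ gives $C^*\le C$.

Part (i) of the corollary is a substitution. For (ii), if $d$ minimizes $J_0$, it minimizes $J_C$ for every $C>0$. Then $C^*=0$, which contradicts $\sum_hL_h=\sum_iw_i>0$. ∎

**Proof of Theorem 3.2.** Lemma A.1 gives $z\le d$. The matrix in Lemma A.2 satisfies $(L_h-C)_+\le\sum_{i\in A}w_i\lambda_{ih}$. Summing over $h$ proves the lower bound.

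For small $t>0$, the feasible fit $\min(z+t\mathbf 1,d)$ raises exactly the coordinates in $A$, each by $t$. For $i\in A$, the right derivative of $\rho$ at $z_i-y_i$ is at most $w_i$. Optimality therefore gives $C|S|\le W(A)$. By (6), each firm in $A$ has a peer in $S$. Hence

$$W(A)\le2W(A)-C|S|\le2W(G^c)+\sum_{h\in S}(2N_h(G)-C).\qquad∎$$

### A.2. Preliminaries for Random Samples

Assumptions 1 and 2 now apply. Constants may depend on the model, and subscripts in $O(\cdot)$ indicate further dependence. We abbreviate "with probability tending to one" to w.h.p. The functions $a$ and $q$ are continuous and positive, and $p(x,u)\to q(x)$ uniformly as $u\downarrow0$.

Call an affine function $\ell$ *admissible* if its slope is in $\mathcal B$ and $\ell(x_j)\ge y_j$ for all $j$. Put $\Delta=f-g_y$ on $X$, allowing the value $+\infty$. Tangent planes of $f$ are admissible, so $\Delta\ge0$. Moreover,

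$$\Delta(x_i)\le u_i,\qquad w_i=\psi(u_i-\Delta(x_i))\le\psi(u_i).$$

For $\xi\in X$ and a scale $r>0$, define

$$R(\xi)=\left[\frac{2(m+1)\sqrt{\det H(\xi)}}{\kappa_mq(\xi)}\right]^{1/(m+2)},\qquad V(\xi)=\frac{\kappa_mR(\xi)^m}{(m+1)\sqrt{\det H(\xi)}},$$

$$t_\xi=\tfrac12R(\xi)^2r^2,\qquad \zeta_\xi(x)=\frac{\sqrt{(x-\xi)'H(\xi)(x-\xi)}}{R(\xi)r}.$$

Direct calculation gives $\Gamma=\max_XaV$ and $q(\xi)t_\xi V(\xi)=r^2$. Integration over $\mathbb R^m$ in polar coordinates gives

$$\int(1-\zeta_\xi)_+=V(\xi)r^m,\qquad \int(1-\zeta_\xi)_+^2=\frac{2V(\xi)r^m}{m+2},\qquad\int\zeta_\xi(1-\zeta_\xi)_+=\frac{mV(\xi)r^m}{m+2}.\tag{7}$$

**Lemma A.3.** *There is $c_0\in(0,1)$ such that the following hold for every sample.*

*(a) If $s>0$ and $\Delta(x)>s^2$, then some admissible $\ell$ satisfies $f-\ell>s^2/2$ on the intersection of $X$ with a half-ball of center $x$ and radius $c_0s$.*

*(b) If $h$ is a peer of $i$ and $\theta\in[0,1]$, then $\Delta((1-\theta)x_i+\theta x_h)\ge c_0\theta(1-\theta)|x_i-x_h|^2$.*

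*(c) Fix $M<\infty$. As $r\to0$, uniformly over samples, $\lambda\in\Lambda$ and pairs with $|x_i-x_h|\le Mr$,*

$$\lambda_{ih}\le\min\{\Delta(x_i)/t_{x_h},1\}+(1-\zeta_{x_h}(x_i))_+^2+o(1).\tag{8}$$

*Proof.* (a) Choose an admissible $\ell$ with $(f-\ell)(x)>s^2$. On a half-space of directions, the linear Taylor term of $f-\ell$ at $x$ is nonnegative. The remainder is controlled by the bound on $H$.

(b) Let $\ell$ be an optimal hyperplane for $i$. Complementary slackness gives $\ell(x_h)=y_h$, so $f-\ell\ge0$ at both $x_i$ and $x_h$. Now use strong concavity and $\Delta\ge f-\ell$.

(c) Put $\bar x=\sum_j\lambda_{ij}x_j$. Since $\nabla f(X)$ is a compact subset of the interior of $\mathcal B$, there is $c>0$ with $\sigma(e)\le\nabla f(x_i)'e-c|e|$ for all $e$. Formula (1) and concavity yield

$$\Delta(x_i)\ge\sum_j\lambda_{ij}u_j+\Big[f(\bar x)-\sum_j\lambda_{ij}f(x_j)\Big]+c|x_i-\bar x|.\tag{9}$$

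All three terms are nonnegative. We may assume $\Delta(x_i)<t_{x_h}$, because (8) is otherwise immediate. Then $|x_i-\bar x|=O(r^2)$.

Fix $\epsilon\in(0,1)$. Put $\mu=\min(\lambda_{ih},1-\epsilon)$ and $\tilde x=(\bar x-\mu x_h)/(1-\mu)$. This point is a convex combination of the inputs, at distance $O_M(r/\epsilon)$ from $x_h$. Write $\zeta=\zeta_{x_h}(x_i)$. Jensen's inequality and Taylor's formula turn (9) into

$$\Delta(x_i)\ge f(\bar x)-\mu f(x_h)-(1-\mu)f(\tilde x)=t_{x_h}\frac{\mu\zeta^2}{1-\mu}+o(r^2).$$

Finally,

$$\mu-\frac{\mu\zeta^2}{1-\mu}=1+\zeta^2-(1-\mu)-\frac{\zeta^2}{1-\mu}\le(1-\zeta)^2,$$

and the left side is nonpositive if $\zeta\ge1$. Since $\lambda_{ih}\le\mu+\epsilon$ and $\epsilon$ is arbitrary, (8) follows. ∎

**Lemma A.4.** *Suppose $1\le nr^{m+2}\le\log n$ for large $n$. Take a deterministic family of $O(r^{-m})$ Borel sets $T\subseteq X$ with volumes uniformly $O(r^m)$. W.h.p., simultaneously for all these sets,*

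$$\sum_{x_i\in T}\psi(u_i)\le n\int_Ta+\frac{nr^m}{(\log n)^2},\qquad\sum_{x_i\in T}\psi((u_i-r)_+)\ge n\int_Ta-o(nr^m).$$

*Proof.* Put $N=nr^m\ge n^{2/(m+2)}$. For independent centered variables and $k\ge2$, Rosenthal's (1970) inequality bounds $E|\sum Y_i|^k$ by a constant times $\sum E|Y_i|^k+(\sum EY_i^2)^{k/2}$. Our summands, including the indicator of $T$, have moments $O(r^m)$ of orders $2$ and $m+1$. Each sum therefore has absolute central moment $O(N^{(m+1)/2})$ of order $m+1$.

The probability that any of the sums deviates from its mean by more than $N/(\log n)^2$ is thus

$$O\big(r^{-m}(\log n)^{2m+2}N^{-(m+1)/2}\big)=O\big(n^{-1/(m+2)}(\log n)^{2m+2}\big).$$

The first mean is $n\int_Ta$. The second differs from it by $o(N)$, uniformly in $T$, by left continuity of $\psi$ and domination by $\bar p$. ∎

### A.3. Firms with Large Loads

**Lemma A.5.** *Fix $\gamma\in(0,\Gamma)$. Call firm $h$ heavy if $L_h(\lambda)\ge\gamma nr^m$ for every $\lambda\in\Lambda$.*

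*(a) If $nr^{m+2}=\theta\log n$ with fixed $\theta\in(0,1)$, then w.h.p. some firm is heavy.*

*(b) If $nr^{m+2}=k$ with fixed $k\ge1$, then w.h.p. at least $c_kr^{-m}$ firms are heavy, for some constant $c_k>0$.*

*Proof.* Choose a closed ball $U$ in the interior of $X$ with $\min_UaV>\gamma$. Choose at least $cr^{-m}$ centers $\xi$ whose ellipsoids $\{\zeta_\xi\le3\}$ are disjoint and contained in $U$. Fix $\delta\in(0,1)$, requiring in case (a) that

$$\theta\Big(\frac m{m+2}+\delta\Big)<\frac m{m+2}.\tag{10}$$

Let $\eta\in(0,\delta/4)$ be a constant to be chosen below.

*The configuration.* For one center, write $t=t_\xi$ and $\zeta=\zeta_\xi$, and let $\ell_\xi$ be the tangent plane of $f$ at $\xi$. Define the concave function

$$\phi=\ell_\xi-\delta t-(1-\delta)t\zeta.$$

Its supergradients are within $O(r)$ of $\nabla f(\xi)$, so $(\phi(x_j))_j\in\mathcal F$ for large $n$. Uniformly on $\{\zeta\le3\}$ and over the centers,

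$$f-\phi=t(1-\zeta)(\zeta+\delta)+o(r^2).$$

Along each ray from $\xi$, the function $f-\phi$ is concave and starts positive. It is therefore negative throughout $X\cap\{\zeta\ge1+\eta\}$ for large $n$. By (7), the set $Z=\{(x,u):x\in X,\ 0\le u<f(x)-\phi(x)\}$ has probability

$$\Big(\frac m{m+2}+\delta+o(1)\Big)r^{m+2}.$$

It contains $Z_0=\{\zeta\le\eta\}\times[0,\eta t]$.

In coordinates where $\zeta$ is the Euclidean norm, choose finitely many small disjoint balls in $\{1+\eta<\zeta<1+2\eta\}$. Arrange them so that any selection of one point from each has a convex hull containing $\{\zeta\le1\}$. This choice depends only on $m$ and $\eta$. Let $Z_1,\dots,Z_J$ be the products of these balls with $[0,\eta t]$. They are disjoint from $Z$, and each of $Z_0,\dots,Z_J$ has probability at least $c_\eta r^{m+2}$.

Let $E_\xi$ be the event that $Z_0$ contains exactly one observation, say $h$, that $Z\setminus Z_0$ contains none, and that each of $Z_1,\dots,Z_J$ contains at least one.

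*The load on $E_\xi$.* The concave function $g_y-\ell_\xi$ is at least $-O(\eta)t$ at $x_h$. It is at least $-t-O(\eta)t$ at the inputs observed in $Z_1,\dots,Z_J$, and hence throughout $\{\zeta\le1\}$. Any $x$ in that ellipsoid equals $(1-\mu)x_h+\mu\tilde x$ with $\zeta(\tilde x)=1$, $\mu\in[0,1]$ and $\mu\le\zeta(x)+\eta$. Thus

$$g_y\ge\ell_\xi-t\zeta-O(\eta)t\quad\text{on }\{\zeta\le1\}.\tag{11}$$

After lowering $y_h$ by $(\delta+\eta)t$, every observation lies on or below $\phi$. Lemma A.1 and (1) give $\phi(x_i)\ge d_i-(\delta+\eta)t\lambda_{ih}$ for every $\lambda\in\Lambda$. Together with (11), this yields

$$\lambda_{ih}\ge1-\zeta(x_i)-O(\eta/\delta)\quad\text{if }\zeta(x_i)\le1.$$

These firms also have $\Delta(x_i)=O(r^2)$, so $w_i\ge\psi((u_i-r)_+)$ for large $n$. Apply Lemma A.4 to a grid of mesh $\eta r$ and use (7). W.h.p., at every center where $E_\xi$ occurs,

$$L_h(\lambda)\ge nr^m\big(a(\xi)V(\xi)-O(\eta/\delta)-o(1)\big).$$

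For small enough $\eta$, firm $h$ is heavy. Different centers give different firms.

*The number of occurrences.* The union of all the sets involved has probability $p_n=O(r^2)$. The total variation distance between $\mathrm{Bin}(n,p_n)$ and $\mathrm{Poisson}(np_n)$ is at most $p_n$ (Barbour and Hall 1984). We may therefore replace the observations in this union by a Poisson process of intensity $np$.

The events $E_\xi$ are then independent, each with probability at least

$$c'_\eta\exp\Big\{-\Big(\frac m{m+2}+\delta+o(1)\Big)nr^{m+2}\Big\}.$$

Their expected number tends to infinity in case (a), by (10). It is at least a positive multiple of $r^{-m}$ in case (b). Chebyshev's inequality completes the proof. ∎

### A.4. Proof of Theorem 4.1

Lemma A.5(a), with $\theta\uparrow1$ and $\gamma\uparrow\Gamma$, proves the lower bound. For the upper bound, put $r=(\log n/n)^{1/(m+2)}$. We bound $L_h(\lambda)$ simultaneously for all $h$ and all $\lambda\in\Lambda$.

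*Step 1: Large gaps occur only near the boundary.* Define

$$\nu(x,s)=\operatorname{vol}\{v:|v|\le s,\ x\pm v\in X\}.$$

Convexity gives $\nu(x,\theta s)\ge\theta^m\nu(x,s)$ for $0<\theta\le1$.

By the $\epsilon$-net theorem (Haussler and Welzl 1987, Blumer et al. 1989), w.h.p. every open half-space of $\mathbb R^{m+1}$ containing no $(x_j,y_j)$ has probability $O(\log n/n)$. If $\Delta(x)>s^2$ and $s\le\operatorname{diam}X$, Lemma A.3(a) supplies such a half-space, namely the region above $\ell$. Its probability is at least $cs^2\nu(x,s)$, because the set defining $\nu$ is symmetric and $p$ is bounded below near $u=0$. Hence w.h.p., for all $x\in X$ and $0<s\le\operatorname{diam}X$,

$$\Delta(x)>s^2\quad\Longrightarrow\quad s^2\nu(x,s)\le k_1r^{m+2},\tag{12}$$

where $k_1$ is a constant.

*Step 2: Distant firms contribute little.* Suppose that $h$ is a peer of $i$ and $s\le|x_i-x_h|<2s$. At the midpoint $\tilde x$, Lemma A.3(b) gives $\Delta(\tilde x)\ge c_0s^2/4$. Also, $x_i\pm v\in X$ implies $\tilde x\pm v/2\in X$, so $\nu(\tilde x,s)\ge2^{-m}\nu(x_i,s)$. By (12) and the scaling inequality for $\nu$, there is a constant $k_2$ such that

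$$x_i\in T_s:=\{x\in X:s^2\nu(x,s)\le k_2r^{m+2}\}.$$

We claim that every cube $Q$ of side $s$ satisfies

$$\operatorname{vol}(T_s\cap Q)=O(r^{m+1}/s).\tag{13}$$

Triangulate $X$, and split each simplex according to its largest barycentric coordinate. On one piece, call the other coordinates $b_1,\dots,b_m$. For a small constant $c$, changing each $b_j$ by at most $c\min(b_j,s)$ keeps the point in the simplex and moves it by at most $s$. Therefore $\nu(x,s)\ge c'\prod_j\min(b_j,s)$. On the part of $T_s$ in this piece, it follows that

$$1\le O\big((r/s)^{m+1}\big)\prod_{j=1}^m\min(b_j/s,1)^{-(m+1)/(m+2)}.$$

Within $Q$, each $b_j$ ranges over a nonnegative interval of length $O(s)$, over which its factor has integral $O(s)$. Integrating and summing over the finitely many pieces proves (13).

Fix $M\ge1$. Apply Lemma A.4 to the sets $T_s\cap Q$, where $s=2^jMr\le\operatorname{diam}X$, $j\ge0$, and $Q$ belongs to a grid of mesh $s$. There are $O(r^{-m})$ such sets. Each $h$ involves $O(1)$ cubes at each of $O(\log n)$ scales. Thus w.h.p.

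$$\sum_{i:\,|x_i-x_h|\ge Mr}w_i\lambda_{ih}\le nr^m\big(O(1/M)+o(1)\big).\tag{14}$$

*Step 3: Nearby firms.* Fix $\delta\in(0,1)$ and $0<\eta<\delta/(2\sqrt m)$, and use a grid of mesh $\eta r$. Consider the cubes that contain a point of $X$ within distance $Mr$ of $x_h$. Call such a cube *inner* if it lies in $X$ at distance at least $2\delta r$ from the boundary. The other cubes have total volume $O_M(\delta r^m)$. By Lemma A.4, they contribute $O_M(\delta nr^m)$ to the load.

By (12), $\Delta=O_\delta(r^2)$ at distance at least $\delta r$ from the boundary. For $x_0$ in an inner cube and a sufficiently large constant $k_3$, the function $\Delta(x)+k_3|x-x_0|^2$ is convex. It is nonnegative and $O_\delta(r^2)$ on the ball of radius $\delta r$ about $x_0$, so it has Lipschitz constant $O_\delta(r)$ on the ball of half that radius. Consequently, $\Delta$ oscillates by $O_\delta(\eta r^2)$ on each inner cube.

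For each inner cube $Q$, let $\bar u_Q$ be the largest multiple of $\eta r^2$ not exceeding $\min(t_{x_h},\inf_Q\Delta)$. The set

$$Y_h=\bigcup_{Q\text{ inner}}Q\times[0,\bar u_Q)$$

contains no $(x_j,u_j)$, because $u_j\ge\Delta(x_j)$.

This set is specified by a grid location and boundedly many further choices. It therefore belongs to a deterministic family of size $O_{M,\eta}(r^{-m})$. A member whose probability exceeds $\frac m{m+2}r^{m+2}$ contains no observation with probability at most $n^{-m/(m+2)}$. Since

$$r^{-m}n^{-m/(m+2)}=(\log n)^{-m/(m+2)}\to0,$$

w.h.p. every $Y_h$ has probability at most $\frac m{m+2}r^{m+2}$. Using $q(x_h)t_{x_h}V(x_h)=r^2$, we obtain

$$\sum_{Q\text{ inner}}\operatorname{vol}(Q)\frac{\bar u_Q}{t_{x_h}}\le\Big(\frac m{m+2}+o(1)\Big)V(x_h)r^m.\tag{15}$$

For $x_i$ in an inner cube $Q$, inequality (8) gives

$$\lambda_{ih}\le\frac{\bar u_Q}{t_{x_h}}+\inf_Q(1-\zeta_{x_h})_+^2+O_\delta(\eta)+o(1).$$

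Multiply by $\psi(u_i)\ge w_i$ and sum, using Lemma A.4, (15) and (7). The two main terms contribute the fractions $m/(m+2)$ and $2/(m+2)$ of $nr^ma(x_h)V(x_h)$. Adding the other cubes and (14), we find w.h.p.

$$\frac{L_h(\lambda)}{nr^m}\le\Gamma+O(1/M)+O_M(\delta)+O_{M,\delta}(\eta)+o(1).$$

Choose $M$ large, then $\delta$ small, then $\eta$ small. This proves the theorem. The corollary follows from $1-\tau^*=1/(1+C^*)$. ∎

### A.5. Proof of Theorem 4.2

Put $r=(k/n)^{1/(m+2)}$ with fixed $k\ge1$. Let $G$ consist of the firms $i$ such that the ball of radius $r$ about $x_i$ lies in $X$, and $\Delta\le c_0r^2/8$ on the concentric ball of radius $r/2$. Every peer of a firm in $G$ lies within distance $r$ of it. Otherwise, Lemma A.3(b) would give $\Delta\ge c_0r^2/4$ at distance $r/2$ along the joining segment.

Suppose that the larger ball lies in $X$ but $i\notin G$. By Lemma A.3(a), that ball contains a cube $Q$ from a fixed grid of mesh $cr$ such that $Q\times[0,c_0r^2/16]$ contains no observation. Given $x_i$, there are $O(1)$ candidate cubes. For large $n$, the other $n-1$ observations miss any one of these sets with probability at most $e^{-c'k}$. Hence

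$$E|G^c|/n=O(r+e^{-c'k}),\tag{16}$$

with constants independent of $k$.

We need two comparisons between weights and counts. The Cauchy–Schwarz inequality and the law of large numbers give, w.h.p. for all sets $I$ of firms,

$$W(I)=O\big(\sqrt{n|I|}\big).\tag{17}$$

For fixed $b>0$ and large $n$, every firm in $G$ with $u_i\ge2b$ has $w_i\ge\psi(b)>0$. Thus

$$|I|\le|G^c|+\#\{i:u_i<2b\}+W(I\cap G)/\psi(b).\tag{18}$$

(i) Lemma A.4, on a grid of mesh $r$, gives $\max_hN_h(G)=O(nr^m)=o(C_n)$ w.h.p. By (4), $W(A)\le2W(G^c)$. Apply (16)–(18) with $I=A$ in (18), letting $n\to\infty$, then $k\to\infty$, then $b\to0$. This gives $|A|/n\to0$ in probability.

(ii) Choose $k$ so large that $C_n\le\Gamma nr^m/4$. Lemma A.5(b) with $\gamma=\Gamma/2$ and the lower bound in (4) give $W(A)\ge c_k\Gamma n/4$ w.h.p. By (17), $|A|\ge cn$ w.h.p. for some $c>0$.

(iii) Take $\lambda$ from Lemma A.2. For $i\in G$, inequality (9) gives $\sum_h\lambda_{ih}u_h\le r^2/8$. At least half of the intensity of firm $i$ therefore falls on firms with $u_h\le r^2$. There are $O_P(nr^2)=O_P(n^{m/(m+2)})$ such firms. By Lemma A.2,

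$$W(G\setminus A)\le2C_n\,\#\{h:u_h\le r^2\}=o_P(n).$$

Apply (16) and (18) with $I=A^c$, taking limits in the same order as in (i). ∎
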